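# Lower Bounds for Finding Abstraction Tables in Automata Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tomte tool learns a system with data by searching for an abstraction table together with a Mealy machine over the resulting abstract alphabet. We show that finding the table is hard even if the Mealy machine is given. We consider systems with $n$ input parameters, learners that propose a table and a deterministic Mealy machine, and a teacher that returns shortest counterexamples of its own choice. For some systems with $O(n^2)$ abstract states and at most one table entry per parameter, such a learner needs $n^{\Omega(n)}$ queries or a hypothesis with $n^{\Omega(n)}$ states. For some systems with longer tables and $O(n^6)$ abstract states, a learner whose hypotheses have fewer than $B_{n-4}$ states (a Bell number) needs $n^{(1-o(1))n^2}$ queries. This matches exhaustive search, and the size threshold is sharp up to a polynomial factor. Assuming pseudorandom functions in $\mathsf{NC}^1$, no polynomial-time learner succeeds on all systems with one-entry tables, even with arbitrary deterministic, efficiently evaluable hypotheses.

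## 1 Introduction

Active learning algorithms for finite state machines [4, 19] can be applied to software that handles data if a *mapper* translates between concrete and abstract messages [3]. Writing a mapper by hand requires knowledge of the system. Howar, Steffen and Merten [14] automated this task for abstractions that ignore the history of a run. Aarts, Heidarian, Kuppens, Olsen and Vaandrager [2] did so for scalarset Mealy machines that store the first and last value of each parameter. Their tool Tomte describes a mapper by an *abstraction table*, which lists for each parameter the stored values with which it is compared.

There are two obvious ways to obtain a table. One may try all tables in turn, or one may use the full table, which always works [2] but yields an enormous abstract machine. Tomte tries to avoid both by adding an entry only when a counterexample calls for it. One would hope that some version of this procedure is efficient whenever a small abstraction exists.

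In this article, we show that no version is. Our first two results hold for all learners whose hypotheses consist of a table and a deterministic Mealy machine. The learner is told the correct abstract machine. It may randomize, compute without limit, and add, delete or reorder table entries. The teacher returns shortest counterexamples. Write $n$ for the number of input parameters and $B_k=k^{(1-o(1))k}$ for the number of partitions of a $k$-element set.

- **One entry per parameter (Theorem 1).** For $n=3k+1$ there are systems that $L^*$ learns in polynomial time from a suitable mapper. Without the table, a learner that succeeds with probability $1/2$ needs $k^k/2$ queries or a hypothesis with $B_k$ states.
- **A sharp threshold (Theorem 2 and Corollary 1).** Consider systems with $O(n^6)$ abstract states whose tables refer to last values only. With hypotheses of fewer than $B_{n-4}$ states, the worst-case number of queries is $n^{(1\pm o(1))n^2}$, as for trying every table. Allowing hypotheses that are larger by a polynomial factor reduces this to $n^{O(n)}$.

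The third result concerns other hypothesis formats.

- **Arbitrary hypotheses (Theorem 3).** Suppose that $\mathsf{NC}^1$ contains pseudorandom functions. Then systems with a known abstract machine and an unknown one-entry table cannot be learned in polynomial time with any deterministic, efficiently evaluable hypotheses. Here the counterexamples need not be shortest.

These are worst-case results, and they do not cover counterexamples obtained by random testing.

Work following [2] has lifted the restriction to first and last values [1] and has produced learners for register automata [9, 10, 12] and nominal automata [17, 20]. The query bounds for the latter two models are upper bounds, exponential in general in the number of registers or the length of suffixes. The lower bounds of Kruger, Garhewal and Vaandrager [16] concern finite alphabets and are polynomial. For symbolic automata, hardness may be inherited from the guards [11], whereas each guard in Theorems 1 and 3 is at most a single equality or disequality. The nearest analogue that we know concerns ordered binary decision diagrams, where Gavaldà and Guijarro [13] give an efficient learner for a fixed variable order and conditional hardness results for an unknown one. We know of no earlier superpolynomial lower bound for finding a table when a small abstraction is promised.

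Several ingredients are classical. Lemma 2 adapts an adversary argument of Angluin [5]. The cost of recording all equalities between stored values is well known and motivated the succinct automata of [8]. Our contribution is to force this cost on the *hypotheses*, although the target does not incur it. Theorem 3 follows the cryptographic approach of Kearns and Valiant [15] and borrows from Angluin and Kharitonov [6] the idea of disabling queries by a check that the learner cannot pass.

## 2 Table Models

We recall the part of the framework of [2] that we need. Let $P$ be a set of $n$ *primitives*, each with one parameter. An *input* has the form $p(d)$ with $p\in P$ and $d\in\mathbb N$. A *word* is a finite sequence of inputs, and its *skeleton* is its sequence of primitives. Our systems are deterministic Mealy machines that answer each input with $\mathsf{OK}$ or $\mathsf{NOK}$. Two machines are *equivalent* if they produce the same outputs on all words. We write $[k]=\{1,\dots,k\}$.

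The mapper has two *registers* for each primitive $p$, holding the first and the last value supplied with $p$. Both are initially undefined. We denote the register for the last value simply by $p$.

**Definition 1 (Table).** An *abstraction table* $F$ assigns to each $p\in P$ a list $F(p)$ of distinct registers and constants, with positions numbered from $0$. Its *width* is the maximal length of a list. It is *plain* if all entries are registers for last values.

The *index* of an input $p(d)$ is the first position in $F(p)$ whose entry has value $d$, or $\bot$ if there is none. It is computed before the registers are updated. An input $p(d)$ with index $e$ is abstracted to the *abstract input* $(p,e)$.

In a given register state, an index other than $\bot$ determines the value of the input. We use this fact throughout.

**Definition 2 (Table model).** A *table model* is a pair $(F,\mathcal H)$, where $\mathcal H$ is a deterministic Mealy machine over the abstract inputs of $F$. Its *size* is the number of states of $\mathcal H$. Its *concretization* $[\![F,\mathcal H]\!]$ is the machine that abstracts each input, passes the result to $\mathcal H$, and returns the output of $\mathcal H$.

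If $F$ is plain, then $[\![F,\mathcal H]\!]$ is a restricted scalarset Mealy machine in the sense of [2], with the states of $\mathcal H$ as locations. All our targets have plain tables. Hypotheses may use arbitrary tables.

*Example 1.* Let $F(p)$ be empty, $F(q)=p$ and $F(r)=q$. The abstract word $(p,\bot)(q,0)(r,0)$ stands for the words $p(d)\,q(d)\,r(d)$. By insisting on this abstract word, a machine forces its environment to copy a value from register $p$ to $q$ and then to $r$. Our constructions move data in this way.

Conversely, the *abstraction* of a system via $F$ handles an abstract input by choosing a concrete input with that index and running the system on it. If no such input exists, it answers $\bot$ and keeps its state. Hypotheses may therefore contain the output $\bot$. On a concrete word this output is always wrong.

## 3 Inference of Table Models

### 3.1 Queries

A learner may ask two types of queries about a target system.

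- A *test* is a word. The teacher resets the target and returns its outputs on that word. A test counts as one query, whatever its length.
- An *equivalence query* is a deterministic hypothesis. The teacher answers *yes* if it is equivalent to the target. Otherwise it returns a word on which the two differ, with the outputs of the target.

The learner *succeeds* when it receives *yes*. For deterministic hypotheses, such as those of Tomte, equivalence queries coincide with the inclusion queries of [2].

We use the following properties of $L^*$ [4, 19]. It learns a deterministic Mealy machine with $N$ states and finite input alphabet $X$ in time polynomial in $N$, $|X|$ and the length of the longest counterexample. Its hypotheses have at most $N$ states.

### 3.2 Learning Without Refinement

The next proposition gives the cost of the two obvious strategies.

**Proposition 1.** *Let the target be $[\![F,\mathcal H]\!]$, where $F$ is plain of width at most $w$ and $\mathcal H$ has $N$ states.*

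1. *A learner that knows $\mathcal H$ can succeed with at most $(n+1)^{nw}$ queries, using table models of size $N$.*
2. *If counterexamples are shortest, a learner that knows only $P$ can succeed with a number of queries polynomial in $NB_{n+1}$, using table models of size at most $NB_{n+1}$.*

*Proof.* For (1), submit $(F',\mathcal H)$ for every plain table $F'$ that fits the alphabet of $\mathcal H$.

For (2), let every list of $F^*$ contain all $n$ registers for last values. The *pattern* of a register state is the partition of $P\cup\{\bot\}$ that groups registers by value and puts the undefined ones with $\bot$. There are at most $B_{n+1}$ patterns.

The pattern determines which abstract inputs of $F^*$ can be realized. Together with such an abstract input, it determines which registers equal the supplied value. Hence it determines the index under $F$ and the next pattern. So the abstraction via $F^*$ is equivalent to a deterministic machine with at most $NB_{n+1}$ states, and we apply $L^*$ to it.

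Each concrete counterexample abstracts to a counterexample for $L^*$. Removing loops in the product of the abstraction and the hypothesis shows that a shortest one has length at most $(NB_{n+1})^2$. ∎

We also need a case in which knowing the table makes learning easy. Call $(F,\mathcal H)$ *simple* if $F$ is plain of width one and $\mathcal H$ ignores the index of an input $p(d)$ whenever the register in $F(p)$ is still undefined. The *zero mapper* of $F$ works as in Definition 1, but starts with $0$ in all registers.

**Lemma 1.** *If $(F,\mathcal H)$ is simple, then the abstraction of $[\![F,\mathcal H]\!]$ via the zero mapper of $F$ is equivalent to $\mathcal H$. With this mapper, $L^*$ learns the system in time polynomial in $n$, the size of $\mathcal H$ and the length of the longest counterexample.*

*Proof.* Since lists have at most one entry and all registers are defined, every abstract input can always be realized. The zero mapper computes the same index as the ordinary mapper, except possibly when the listed register has not been written. In that case $\mathcal H$ ignores the index. ∎

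With undefined initial values the abstraction is still behavior deterministic. However, it must record which registers are defined in order to answer $\bot$ correctly, which may multiply its size by up to $2^n$. The zero mapper removes this bookkeeping.

### 3.3 Locks

**Definition 3 (Lock).** A *lock of length $L$* is a machine that outputs $\mathsf{NOK}$ at every step except possibly step $L$. It *accepts* the words of length $L$ on which its last output is $\mathsf{OK}$, and we identify it with this set of words. A finite family $(\mathcal M_\pi)_{\pi\in\Pi}$ of locks of length $L$ is a *sunflower with kernel $K$* if $\mathcal M_\pi=K\cup E_\pi$, where the sets $E_\pi$ are disjoint from $K$ and from each other.

A hypothesis *captures* $K$ if it produces the same outputs as the lock $K$ on all words of length at most $L$.

**Lemma 2.** *For every sunflower with kernel $K$ there is a teacher, returning shortest counterexamples, with the following property. A randomized learner that asks at most $q$ queries and never submits a hypothesis capturing $K$ succeeds with probability at most $q/|\Pi|$ on a uniformly chosen target.*

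*Proof.* For a hypothesis $G$ that does not capture $K$, fix a shortest word $u(G)$ on which $G$ and $K$ differ. Then $|u(G)|\le L$. The teacher returns $u(G)$ whenever it is a counterexample. It is then a shortest one, because the target agrees with $K$ on words of length less than $L$. In all other cases the teacher returns any shortest counterexample, or *yes* if there is none.

Fix the random choices of the learner. Consider the run in which tests are answered according to $K$, and each hypothesis $G$ is answered by $u(G)$ with the outputs of $K$. The first $q$ queries of this run involve at most $q$ words. The locks $\mathcal M_\pi$ and $K$ differ on a word only if its prefix of length $L$ lies in $E_\pi$, which holds for at most one $\pi$.

So for all but at most $q$ targets, the actual run coincides with this run and contains no *yes*. Averaging over the random choices gives the claim. ∎

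## 4 The Memory of a Hypothesis

To apply Lemma 2, we need small targets whose kernel has no small table model. We will let the kernel compare two stored values after all others have been erased. An index reports only the first match, so it cannot confirm that two registers are equal. A hypothesis must therefore have remembered the answer in advance, for every pair.

Fix $k\ge2$ primitives $c_1,\dots,c_k\in P$, called *cells*.

**Definition 4 (Setup word).** A *setup word* consists of three parts, with arbitrary values:

- an *initialization*, in which every primitive of $P$ occurs once, in a fixed order;
- a *loading* $c_1(x_1)\cdots c_k(x_k)$;
- an *erasure*, consisting of $k-2$ inputs whose primitives are cells.

For $i<j$, it is *$(i,j)$-clean* if the erasure visits the cells other than $c_i,c_j$ in increasing order, and each value in the initialization or the erasure occurs only once in the word.

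**Definition 5 (Comparing cells).** A lock $K$ *compares cells* if for all $i<j$ there is a skeleton $\tau_{ij}$ such that, for every $(i,j)$-clean setup word $u$ with loaded values $x_1,\dots,x_k$,
$$x_i=x_j\iff uv\in K\text{ for some word }v\text{ with skeleton }\tau_{ij}.$$

**Lemma 3.** *If $K$ compares cells, then every table model that captures $K$ has size at least $B_k$.*

*Proof.* Let $(F,\mathcal H)$ capture $K$. Choose $n$ initialization values, $k-2$ erasure values and a pool of $k$ further values, all distinct and different from the constants in $F$. For each partition of $[k]$, choose a loading from the pool whose equalities are given by that partition. We claim that, after the common initialization, these $B_k$ loadings lead to different states of $\mathcal H$.

Suppose that loadings $x$ and $x'$ for different partitions lead to the same state. Exchanging them if necessary, there are $i<j$ with $x_i=x_j$ and $x'_i\ne x'_j$. Append the same erasure to both to obtain $(i,j)$-clean words $u$ and $u'$. The erasure values are new, so all their indices are $\bot$. Hence $u$ and $u'$ also lead to the same state of $\mathcal H$.

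Let $r$ and $r'$ be the register states after $u$ and $u'$. All registers are defined. Apart from the last values of $c_i$ and $c_j$, each register holds the same initialization or erasure value in both states. Choose a surjection $h:\mathbb N\to\mathbb N$ that fixes the initialization values, the erasure values and the constants, and satisfies $h(x'_i)=h(x'_j)=x_i$. Then
$$h\circ r'=r.\tag{1}$$

Take $v$ with skeleton $\tau_{ij}$ and $uv\in K$. We construct, input by input, a word $v'$ that has the same abstraction after $u'$ as $v$ has after $u$. We maintain (1) for the current register states. Let $p(d)$ be the next input of $v$, with index $e$.

- If $e\neq\bot$, let $d'$ be the value of entry $e$ of $F(p)$ under $r'$. Then $h(d')=d$. An earlier entry with value $d'$ under $r'$ would have value $d$ under $r$, which is impossible. So $p(d')$ has index $e$.
- If $e=\bot$, let $d'$ be any preimage of $d$ under $h$. An entry with value $d'$ under $r'$ would have value $d$ under $r$. So $p(d')$ has index $\bot$.

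In both cases $h(d')=d$, so the updates preserve (1).

The hypothesis therefore gives the last output $\mathsf{OK}$ on $u'v'$, as it does on $uv$. Since it captures $K$, we have $u'v'\in K$. As $v'$ has skeleton $\tau_{ij}$, this implies $x'_i=x'_j$, a contradiction. ∎

The same proof applies if the hypothesis uses a different table in each of its states.

## 5 Tables of Width One

Our first sunflower lets the environment fetch two values from the cells and then asks questions about the hidden table. If the values differ, the correct answers spell out the whole table. If they coincide, the answers are the same for all tables.

**Theorem 1.** *Let $k\ge2$ and $n=3k+1$. There are a Mealy machine $\mathcal H$ with $k^2+9k$ states and a family of $k^k$ plain tables $F_\pi$ of width one such that:*

1. *Every $(F_\pi,\mathcal H)$ is simple, so Lemma 1 applies.*
2. *For some teacher that returns shortest counterexamples, every randomized learner that knows $\mathcal H$, asks at most $q$ queries and submits only table models of size less than $B_k$ succeeds with probability at most $q/k^k$ on a uniformly chosen $[\![F_\pi,\mathcal H]\!]$.*

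*Proof.* The primitives are $c_0,\dots,c_k$, $b_1,\dots,b_k$ and $a_1,\dots,a_k$. The cells are $c_1,\dots,c_k$. For a function $\pi:[k]\to[k]$, let $F_\pi(c_k)$ be empty and put
$$F_\pi(c_t)=c_{t+1}\quad(0\le t<k),\qquad F_\pi(b_t)=c_0,\qquad F_\pi(a_j)=b_{\pi(j)}.$$
A *fetch* is any sequence of $k$ abstract inputs from $\{(c_t,0)\mid 0\le t<k\}$. Let $\mathcal H$ be the lock that accepts the abstract words consisting of the following phases:

1. the skeleton of a setup word, with arbitrary indices;
2. a fetch, followed by $(b_1,0)\cdots(b_k,0)$;
3. a fetch;
4. for $t=1,\dots,k$, a *round* $(b_t,0)(a_1,0)\cdots(a_k,0)$.

The length is $L=(5k-1)+2k+k+k(k+1)=k^2+9k-1$. The abstract inputs allowed at a position depend only on that position, so $L$ states and a sink suffice. A register can be undefined only while $\mathcal H$ is in the initialization or in the sink, where indices are ignored. This proves (1).

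*The targets form a sunflower.* Call a concrete word that passes phases 1–3 a *head*. The set of heads does not depend on $\pi$. Given a head, let $\alpha$ and $\beta$ be the values of $c_0$ after phases 2 and 3.

At the start of phase 4, every $b_t$ holds $\alpha$. In round $t$, the input $b_t$ must carry $\beta$. Then $a_j$ must carry $\beta$ if $\pi(j)\le t$, and $\alpha$ otherwise. So each head has exactly one accepted completion for each $\pi$.

If $\alpha=\beta$, this completion does not depend on $\pi$. If $\alpha\ne\beta$, it determines $\pi$, because $\pi(j)$ is the first round in which $a_j$ carries $\beta$. The targets thus form a sunflower whose kernel $K$ consists of the completed heads with $\alpha=\beta$.

*The kernel compares cells.* For $i\in[k]$, let
$$\mu_i=c_{i-1}c_{i-2}\cdots c_0\,(c_0)^{k-i}.\tag{2}$$
A fetch with this skeleton copies the value of $c_i$ into $c_{i-1},\dots,c_0$ and leaves $c_i,\dots,c_k$ unchanged. Let $\tau_{ij}$ be the skeleton of phases 2–4 with fetches $\mu_i$ and $\mu_j$.

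After an $(i,j)$-clean setup word, there is exactly one way to pass phases 2 and 3 along this skeleton. Since $i<j$, it yields $\alpha=x_i$ and $\beta=x_j$. The resulting head has a completion in $K$ exactly if $x_i=x_j$.

Statement (2) now follows from Lemmas 2 and 3. ∎

*Example 2.* For $k=2$, $\pi(1)=2$ and $\pi(2)=1$, phase 4 reads
$$b_1(\beta)\,a_1(\alpha)\,a_2(\beta)\;b_2(\beta)\,a_1(\beta)\,a_2(\beta).$$
Until the learner finds another accepted word by itself, the accepted words shown by the teacher all have $\alpha=\beta$. This equality is irrelevant to the target. Tomte removes irrelevant equalities by giving fresh values to single occurrences. Here all occurrences of $\beta$ must be changed at once, and knowing which occurrences these are amounts to knowing $\pi$.

By Proposition 1(1), at most $(n+1)^n$ queries suffice for plain tables of width one. So Theorem 1 is optimal up to a constant factor in the exponent.

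## 6 Tables of Larger Width

With longer lists we can remove this constant factor. All but four primitives will be cells, and nearly every table entry will be secret.

**Theorem 2.** *Let $n\ge6$ and $3\le w\le n-2$. There are a Mealy machine $\mathcal H$ with $O(n^4w^2)$ states and a family of*
$$T=\left(\frac{(n-5)!}{(n-w-2)!}\right)^{n-4}\ \ge\ \left(\frac{n-5}{3}\right)^{(n-4)(w-3)}$$
*plain tables $F_\pi$ of width $w$ with the following property. For some teacher that returns shortest counterexamples, every randomized learner that knows $\mathcal H$, asks at most $q$ queries and submits only table models of size less than $B_{n-4}$ succeeds with probability at most $q/T$ on a uniformly chosen $[\![F_\pi,\mathcal H]\!]$.*

*Proof.* Put $k=n-4$. The primitives are $g,a,b,c_0$ and the cells $c_1,\dots,c_k$. We read $c_{k+1}$ as $c_1$. A secret $\pi$ consists, for each $t\in[k]$, of a list $\pi_t$ of $w-3$ distinct cells other than $c_{t+1}$.

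There are $T$ secrets. The estimate for $T$ holds because the geometric mean of any number of largest factors of $m!$ is at least $(m!)^{1/m}\ge m/3$. Define
$$F_\pi(g)=a,\qquad F_\pi(a)=b,\qquad F_\pi(b)=c_0,\qquad F_\pi(c_0)=g\;c_1,$$
$$F_\pi(c_t)=g\;\,c_{t+1}\;\,\pi_t\;\,a\qquad(t\in[k]).$$
The abstract alphabet and the entries at positions $0$ and $1$ do not depend on $\pi$.

*Heads.* A *fetch* is now a sequence of $k$ abstract inputs from $\{(c_t,1)\mid0\le t<k\}$ that ends with $(c_0,1)$. The first three phases of the lock $\mathcal H$ are:

1. the skeleton of a setup word, with arbitrary indices;
2. a fetch, followed by $(b,0)(a,0)$;
3. a fetch, followed by $(b,0)$.

The set of *heads*, the concrete words that pass these phases, does not depend on $\pi$. Let $(\gamma,\alpha,\beta)$ be the contents of $(g,a,b)$ after a head. Register $g$ does not change in phases 2 and 3, and an input abstracted to $(c_0,1)$ has a value different from that of $g$. Hence $\alpha\ne\gamma$ and $\beta\ne\gamma$.

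*Writing to the cells.* The abstract word $R=(c_0,0)(g,0)(a,0)(b,0)$ rotates the contents of $(g,a,b)$:
$$(\gamma,\alpha,\beta)\ \to\ (\alpha,\beta,\gamma)\ \to\ (\beta,\gamma,\alpha)\ \to\ (\gamma,\alpha,\beta).$$
For $U\subseteq[k]$, let $C_U$ be the sequence of all $(c_t,0)$ with $t\in U$, in increasing order. It copies $g$ into these cells. For disjoint $U,V\subseteq[k]$, put
$$W(U,V)=C_{[k]\setminus(U\cup V)}\;R\;C_U\;R\;C_V\;R.$$
This word has length $k+12$. When $(g,a,b)$ holds $(\gamma,\alpha,\beta)$, it has exactly one concrete realization, which does not depend on $\pi$. It writes $\alpha$ to the cells in $U$, $\beta$ to those in $V$ and $\gamma$ to the others, and it restores $(g,a,b)$.

*The last phase.* For each triple $(t,s,s')\in[k]^3$ with $s\ne s'$, in a fixed order, $\mathcal H$ requires a block
$$W(\{s\},\emptyset)\,(c_t,e_1)\quad W(\{s'\},\emptyset)\,(c_t,e_2)\quad W(\{s\},\{s'\})\,(c_t,\min(e_1,e_2)),$$
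where $e_1,e_2$ are arbitrary elements of $\{1,\dots,w-1\}$. We call the three displayed inputs with primitive $c_t$ *probes*.

The lock has length $O(k^4)$. Its state consists of the current position and at most two indices, so it has $O(n^4w^2)$ states.

*The targets form a sunflower.* Let $\rho_t(s)$ be the position of $c_s$ in $F_\pi(c_t)$. If $c_s$ is not listed, let $\rho_t(s)=w-1$, the position of $a$. Fix a head and consider one block.

At the first probe, every listed register holds $\gamma$ or $\alpha$. The value $\gamma$ has index $0$, the value $\alpha$ has index $\rho_t(s)$, and all other values have index $\bot$. So exactly the value $\alpha$ passes, and $e_1=\rho_t(s)$. Likewise, exactly the value $\alpha$ passes the second probe, and $e_2=\rho_t(s')$.

At the third probe, at most one value has the required index. There are two cases.

- If $\alpha=\beta$, then $\alpha$ has index $\min(\rho_t(s),\rho_t(s'))$ and passes.
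- If $\alpha\ne\beta$, then $\alpha$ has index $\rho_t(s)$, and $\beta$ has index $\rho_t(s')$ provided that $c_{s'}$ is listed. If $\rho_t(s')<\rho_t(s)$, then $c_{s'}$ is listed and $\beta$ passes. Otherwise $\alpha$ passes.

Thus each head has exactly one accepted completion for each $\pi$. If $\alpha=\beta$, this concrete word does not depend on $\pi$, although its abstraction may.

If $\alpha\ne\beta$, the completion reveals whether $\rho_t(s')<\rho_t(s)$, for all $t,s,s'$. For $1\le e\le w-2$, the entry at position $e$ of $F_\pi(c_t)$ is the unique cell $c_s$ for which exactly $e-1$ values of $s'$ satisfy $\rho_t(s')<\rho_t(s)$. So the completion determines $\pi$. The targets therefore form a sunflower whose kernel $K$ consists of the completed heads with $\alpha=\beta$.

*The kernel compares cells.* The skeleton of the last phase is fixed. Let $\tau_{ij}$ be the skeleton of all phases after the setup, with the fetches $\mu_i$ and $\mu_j$ from (2).

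After an $(i,j)$-clean setup word, $g$ holds an initialization value, which differs from $x_i$ and $x_j$. So every index $1$ in the two fetches can be realized. The resulting head is unique and has $\alpha=x_i$ and $\beta=x_j$. It has a completion in $K$ exactly if $x_i=x_j$.

Lemmas 2 and 3 complete the proof. ∎

In Theorem 2 the target has a small table model, but its abstraction via $F_\pi$ need not be behavior deterministic. Whether an index can be realized may depend on equalities that $\mathcal H$ ignores. Theorem 1 is free of this qualification.

Whenever $w\to\infty$, we have $T=n^{(1-o(1))nw}$, which matches Proposition 1(1) including the leading constant in the exponent. For unrestricted width we obtain the following threshold.

**Corollary 1.** *There is a bound $N=O(n^6)$ for which the following holds. Consider the targets $[\![F,\mathcal H]\!]$ with $F$ plain and $\mathcal H$ known and of size at most $N$. Let $Q(S)$ be the least number of queries with which a randomized learner, using table models of size at most $S$, succeeds with probability at least $1/2$ for every such target and every teacher that returns shortest counterexamples.*

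1. *If $N\le S<B_{n-4}$, then $Q(S)=n^{(1\pm o(1))n^2}$.*
2. *If $S\ge N(n+1)^5B_{n-4}$, then $Q(S)\le n^{O(n)}$.*

*Proof.* For (1), combine Theorem 2 for $w=n-2$ with Proposition 1(1) for $w=n$. For (2), note that $B_{m+1}\le(m+1)B_m$, since a new element either joins one of at most $m$ blocks or forms its own. Hence $B_{n+1}\le(n+1)^5B_{n-4}$, and Proposition 1(2) applies. ∎

So a learner cannot improve the leading exponent of exhaustive search unless its hypotheses come within a polynomial factor of the size bound for the full plain table.

## 7 Arbitrary Hypotheses

Lemma 3 depends on the format of hypotheses, and some such restriction is necessary for a bound on queries alone. A learner that knows $\mathcal H$ could submit the majority vote of all tables that are still consistent. Each counterexample would eliminate at least half of them. We now show that, under a standard assumption, no change of format leads to polynomial running time.

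**Assumption 1.** There are functions $\varphi_s:\{0,1\}^\lambda\to\{0,1\}$, indexed by a random key $s$, with two properties. Each has a circuit of fan-in two and depth $O(\log\lambda)$. No probabilistic polynomial-time oracle algorithm distinguishes $\varphi_s$ from a uniformly random function with non-negligible advantage.

Naor and Reingold [18] construct such functions from the decisional Diffie–Hellman assumption.

We also use Barrington's theorem [7]. For a circuit of fan-in two and depth $D$, it gives a sequence of at most $4^D$ instructions $(i,\eta_0,\eta_1)$, with $\eta_0,\eta_1$ in the symmetric group $S_5$. On input $\xi$, such an instruction yields $\eta_{\xi_i}$. The product of the yields differs from the identity exactly if the circuit outputs $1$.

Call a randomized learner *efficient* if, at every point, its running time is polynomial in the size of its input and the length of the longest counterexample so far. Its hypotheses may be arbitrary deterministic machines, in any representation that can be evaluated on a word in polynomial time.

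**Theorem 3.** *Under Assumption 1 there are Mealy machines $\mathcal H_\lambda$, constructible in time polynomial in $\lambda$, with $n=\lambda^{O(1)}$ primitives and $O(n)$ states, and distributions on plain tables $F$ of width one, such that:*

1. *Every $(F,\mathcal H_\lambda)$ is simple, so Lemma 1 applies.*
2. *For some randomized teacher, every efficient learner that is given $\mathcal H_\lambda$ succeeds on $[\![F,\mathcal H_\lambda]\!]$ with probability negligible in $\lambda$.*

*Proof.* We first move the key into the table. Pad the Barrington programs of all $\varphi_s$ to a common length $\ell=\lambda^{O(1)}$. Let $\theta_1,\dots,\theta_m$, with $m=240\ell$, consist of $2\ell$ copies of an enumeration of $S_5$. Extend each $\xi\in\{0,1\}^\lambda$ by $\xi_{\lambda+1}=0$ and $\xi_{\lambda+2}=1$. For each key $s$ there is a map $\pi_s:[m]\to[\lambda+2]$ with
$$\varphi_s(\xi)=1\iff\prod_{t=1}^m\theta_t^{\,\xi_{\pi_s(t)}}\ne\mathrm{id}.\tag{3}$$
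Indeed, an instruction yields $\eta_0(\eta_0^{-1}\eta_1)^{\xi_i}$, and we use two consecutive copies of the enumeration for it. In the first, send the position of $\eta_0$ to $\lambda+2$. In the second, send the position of $\eta_0^{-1}\eta_1$ to $i$. Send all other positions to $\lambda+1$. Finally, put $M=m+2$ and extend $\pi_s$ by $\pi_s(m+1)=\lambda+1$ and $\pi_s(m+2)=\lambda+2$.

*The targets.* The primitives are
$$x_1,\dots,x_{\lambda+2},\quad y_1,\dots,y_M,\quad z_1,\dots,z_{\lambda M}.$$
Draw a key $s$ and, independently, a uniformly random function $\sigma:[\lambda M]\to[M]$. Let each $F(x_i)$ be empty, and put
$$F(y_t)=x_{\pi_s(t)},\qquad F(z_j)=y_{\sigma(j)}.$$
The lock $\mathcal H_\lambda$ expects each primitive once, in the order displayed. It accepts if all of the following hold:

- $y_{m+1}$ has index $\bot$;
- $y_{m+2}$ and all $z_j$ have index $0$;
- the ordered product of the $\theta_t$, over those $t\le m$ for which $y_t$ has index $0$, is not the identity.

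It needs at most $120n+1$ states and does not depend on $s$ or $\sigma$. An undefined register is consulted only when the order of primitives is violated, and then the lock enters or stays in its sink. This proves (1).

*A reference lock.* For $\psi:\{0,1\}^\lambda\to\{0,1\}$, let $K_\psi$ accept the words with the expected skeleton in which:

- all $y_t$, all $z_j$ and $x_{\lambda+2}$ carry one value $d$;
- $x_{\lambda+1}$ carries a different value;
- $\psi(\xi)=1$, where $\xi_i=1$ exactly if $x_i$ carries $d$.

The outputs of $K_\psi$ on a word can be computed with at most one call to $\psi$.

By (3), the target and $K_{\varphi_s}$ can differ only on a word that begins with the expected skeleton and in which the $y_t$ do not all carry the same value. Fix such a word. The lock $K_{\varphi_s}$ rejects its prefix of length $n$. The value of each $z_j$ differs from that of some $y_t$, so $z_j$ has index $0$ with probability at most $1-1/M$ over $\sigma$, independently for each $j$. Hence, for every fixed word $u$ and key $s$,
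$$\Pr_\sigma\big[\text{the target and }K_{\varphi_s}\text{ differ on }u\big]\le(1-1/M)^{\lambda M}\le2^{-\lambda}.\tag{4}$$

*The teacher.* Let $u_\xi$ be the word with the expected skeleton in which $x_i$ carries $\xi_i$ and all other inputs carry $1$. The target accepts $u_\xi$ exactly if $\varphi_s(\xi)=1$.

On an equivalence query, the teacher draws $\lambda$ independent uniform strings $\xi$ and returns the first $u_\xi$ that is a counterexample. If there is none, we say that the hypothesis *survives*, and the teacher gives any correct answer. A learner can succeed only if some hypothesis survives. Until then all counterexamples have length $n$, so an efficient learner has used at most $q(\lambda)$ steps, for some polynomial $q$.

*The distinguisher.* Given an oracle $\psi$, simulate the learner for at most $q(\lambda)$ steps, using $K_\psi$ in place of the target for both tests and sampled words. Output $1$ as soon as a hypothesis survives, and output $0$ if none does. This takes polynomial time.

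Suppose that $\psi$ is uniformly random. Except with negligible probability, every sampled string differs from all earlier oracle calls. The value of $\psi$ at a new string is a fair coin, independent of the current hypothesis and of earlier answers. So each new string gives a counterexample with probability at least $1/2$. The distinguisher thus outputs $1$ with probability at most $q(\lambda)2^{-\lambda}$ plus a negligible term.

By Assumption 1, it also outputs $1$ with negligible probability when $\psi=\varphi_s$. In that case the simulated run does not depend on $\sigma$. Couple it with the actual run by using the same key and the same coins for learner and teacher. By (4), the two runs agree until the simulation stops, except with probability at most $q(\lambda)2^{-\lambda}$. So in the actual run, too, a hypothesis survives with only negligible probability. This proves (2). ∎
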